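\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\BR}{\mathbb R}
\newcommand{\BZ}{\mathbb Z}
\newcommand{\BQ}{\mathbb Q}
\newcommand{\BT}{\mathbb T}
\newcommand{\BE}{\mathbb E}
\newcommand{\Qbar}{\overline{\mathbb Q}}
\newcommand{\calC}{\mathcal C}
\newcommand{\calL}{\mathcal L}
\newcommand{\calU}{\mathcal U}
\newcommand{\irred}[1]{\mathcal H^{(#1)}}
\newcommand{\eps}{\epsilon}
\newcommand{\smallspace}{\vskip 2mm\noindent}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}

\title{Complete Invariants of Bounded Body Order\\ for 3D Point Configurations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
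\maketitle

\begin{abstract}
Rotation invariant features of atomic environments are incomplete at low body
order, and the known completeness theorems let the body order grow with the
number of atoms. We prove that one fixed body order is complete for all finite
configurations, whatever the number of atoms and elements, and without any
genericity assumption. For up to $k$ atoms, $6k-5$ features of this body order
and of degree $O(k^2)$ suffice, and they are linear combinations of matrix
products with a bounded number of factors. The main step is a bound on the
approximate symmetries of a finite set of rotations that does not depend on the
size of the set.
\end{abstract}

\section*{Introduction}
Many machine learning models for molecules describe the environment of an atom
by summing a rotation invariant function over all $\nu$--tuples of its neighbors
\cite{Drautz,MUM}. Such a feature has \emph{order} $\nu$, or \emph{body order}
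$\nu+1$. A family of features is \emph{complete} if it separates any two
environments that are not rotations of each other. Pozdnyakov et al.\
\cite{Pozd} found that order $3$ is not complete. Domina and Ceriotti \cite{DC}
recently pushed this to order $7$, in a study of how far incompleteness
persists.

On the positive side, Maennel, Unke and M\"uller \cite{MUM} proved that the
polynomial invariants of all orders together are complete, that $6k-5$ of them
suffice for up to $k$ atoms (see also \cite{DG}), and that they can be computed
by matrix multiplication. Hordan, Derksen, Petrache and Dym \cite{HDPD} showed
that the polynomial degree needed is quadratic in $k$. In these results the
body order is unbounded as $k$ grows. Other complete descriptors attach features
to shared frames or tuples and apply nonlinear functions before pooling
\cite{Nigam}, which again produces high body orders.

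In combinatorics this is the problem of reconstructing a set from its ``deck''.
Counting arguments give orders logarithmic in $k$ \cite{ACKR}. A constant order
is known for cyclic groups \cite{GM,Pebody}, and Pebody, Radcliffe and Scott
\cite{PRS} showed that order $18$ suffices in the plane. These constant bounds
rest on the commutativity of planar rotations, and we know of no analogue in
three dimensions. This leaves the question \emph{whether every body order is
defeated by some sufficiently large pair of environments}. We show that it is
not.

\section*{Results and discussion}
We use the language of \cite{MUM}. A configuration is a finite collection of
points in $\BR^3$ with colors in a finite set $\calC$. A \emph{fundamental
feature} is the sum of a polynomial over the points of one color. A
\emph{polynomial point set descriptor} (PPSD) of order $\le\nu$ is a polynomial
of degree $\le\nu$ in fundamental features.
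\smallspace
{\bf General theorems:}
We first state the results informally; the exact formulations are in Appendix
\ref{sec:theorems}.

The {\bf Bounded Order Theorem} (Theorem \ref{thm:order}) gives an absolute
constant $\nu_0$ such that every configuration is determined, up to rotation, by
its invariants of order $\le\nu_0$. The same holds if reflections or
translations are added to the group. In particular, a finite subset of $\BR^3$
is determined up to congruence by how often each shape of at most $\nu_0$ points
occurs in it.

The {\bf Finiteness Theorem at Bounded Order} (Theorem \ref{thm:features}) says
that for up to $k$ points one can take $6k-5$ invariant PPSDs of order
$\le\nu_0$ and polynomial degree $O(k^2)$. So the number of features of
\cite{MUM} and the optimal growth of the degree of \cite{HDPD} can both be kept
while the body order drops to a constant. The matrix products of \cite{MUM}
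never need more than $\nu_0$ factors. By the Stone--Weierstrass theorem,
polynomials in these features approximate every continuous invariant on compact
sets of configurations with at most $k$ points.
\smallspace
{\bf Anchors:}
If some triangle occurs only once in a configuration, all other points can be
located relative to it. The difficult configurations are those in which every
small pattern occurs many times. The {\bf Anchor Theorem} (Theorem
\ref{thm:anchor}) finds in every configuration a pattern of bounded size, with a
marked direction, such that all copies of the pattern point in boundedly many
directions. This reduces the problem to a finite group of bounded order or to
rotations around one axis, where Fourier analysis applies.
\smallspace
{\bf Approximate symmetries:}
The anchor is chosen at random, so we have to control the rotations that map a
sizeable part of a finite set $A\subset SO(3)$ into $A$. The {\bf Approximate
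Symmetry Theorem} (Theorem \ref{thm:sym}) says that the rotations which do this
for a fraction $t$ of $A$ lie on at most $t^{-C}$ cosets of circle subgroups.
Such sets were studied for other groups by Elekes and by Murphy, see
\cite{Murphy}. For us it is essential that the bound is both polynomial in $1/t$
and independent of $|A|$. The proof is arithmetic, and its one deep input is
Breuillard's height gap theorem \cite{Br}.

As a by--product we answer, for $SO(3)$ and with a polynomial bound, the ``1\%
problem'' of Becker and Breuillard \cite[\S1.5.7]{BB}; see Corollary
\ref{cor:one}. For free groups this problem was solved by Breuillard and
Jacob\'e de Naurois \cite{BJ}.
\smallspace
{\bf Limitations:}
We have not computed $\nu_0$. The value from our proof is far too large for
practical use, while the best lower bound we know is $\nu_0\ge8$ \cite{DC}. The
angular resolution must still grow with $k$ \cite{DC,HDPD}. Also, the theorem
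becomes false if the points carry arbitrary real weights, and covariants of
bounded order do not span all covariant values (Appendix \ref{sec:counter}).
\smallspace
In summary, the hierarchy of invariant body order correlations becomes complete
at a finite level. Determining this level remains open.

\appendix
\vskip 8mm
\noindent{\huge\bf Appendix}

\section*{Organization of the appendix}
{\bf \ref{sec:setting}. Configurations, cluster sums, and lines.} Definitions.
\smallspace
{\bf \ref{sec:theorems}. General theorems.} Exact statements of Theorems 1--4.
\smallspace
{\bf \ref{sec:heights}. Some background on heights.} The results we cite for
Theorem \ref{thm:sym}.
\smallspace
{\bf \ref{sec:p1}. Proof of Theorem \ref{thm:order}.} Reconstruction from an
anchor; uses Theorem \ref{thm:anchor}.
\smallspace
{\bf \ref{sec:p2}. Proof of Theorem \ref{thm:features}.} Polynomial features;
uses Theorem \ref{thm:order}.
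\smallspace
{\bf \ref{sec:p3}. Proof of Theorem \ref{thm:anchor}.} Random patterns; uses
Theorem \ref{thm:sym}.
\smallspace
{\bf \ref{sec:p4}. Proof of Theorem \ref{thm:sym}.} A descent on heights; uses
none of Theorems 1--3.
\smallspace
{\bf \ref{sec:counter}. Counterexamples.} Real weights, and covariants.

\section{Configurations, cluster sums, and lines}\label{sec:setting}
A \emph{configuration} $S$ is a finite multiset in $\BR^3\times\calC$, and
$S_\gamma$ is its part of color $\gamma$. Isometries act trivially on colors.
For a tuple $F$ we write $F\subset S$ if every entry of $F$ occurs in $S$.
Tuples may have repeated entries.

\begin{definition}[Cluster sums]
A cluster sum of order $r\ge0$ is a function $S\mapsto\sum_{E\in S^r}f(E)$,
where tuples are counted with multiplicity and the kernel $f$ is an arbitrary
function. A cluster sum of order $\le\nu$ is a sum of such functions with
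$r\le\nu$. For a group $H$ of isometries we write $S\equiv_{H,\nu}S'$ if all
cluster sums of order $\le\nu$ with $H$--invariant kernels agree on $S$ and
$S'$.
\end{definition}
\noindent
Equivalently, every $H$--orbit of tuples of length $\le\nu$ occurs equally often
in $S$ and in $S'$. Orders add when cluster sums are multiplied. PPSDs are the
cluster sums whose kernels are polynomial for each choice of colors, and the
\emph{degree} of a PPSD is the largest total degree of these polynomials.

For unit vectors $u,v$ let $T_u$ be the group of rotations around $u$. We call
\[
 L(u,v):=\{g\in SO(3)\mid gu=v\}
\]
a \emph{line} with \emph{source axis} $\pm u$ and \emph{target axis} $\pm v$.
It is a left coset of $T_u$, and its inverse is $L(v,u)$. Given source and
target axes belong to two lines. Under the double cover
$SU(2)=\mathbb S^3\to SO(3)$, lines correspond to great circles. So two distinct
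rotations lie on exactly one line, and three rotations lie on a line if and only
if their lifts are linearly dependent over $\BR$.

For a nonempty finite subset $A$ of a group we put
\[
 \Sym_t(A):=\{g\ :\ |gA\cap A|\ge t|A|\}.
\]

\section{General theorems}\label{sec:theorems}
\begin{theorem}[Bounded order]\label{thm:order}
There is an absolute constant $\nu_0$ with the following property. Let $G$ be
$SO(3)$, $O(3)$, or one of the groups $SE(3)$, $E(3)$ obtained by adding the
translations. If $S\equiv_{G,\nu_0}S'$, then $S'=gS$ for some $g\in G$.
\end{theorem}

Let $Y_l:\BR^3\to\irred l$ be the vector of harmonic polynomials of degree $l$.
For $|a-b|\le l\le a+b$ let $\iota_{a,b,l}:\irred l\to Lin(\irred a,\irred b)$
be the Clebsch--Gordan embedding. The \emph{matrix moments} of \cite{MUM}, with
their radial factors written out, are
\[
 M_{a,b,l,j}(\gamma):=\iota_{a,b,l}\sum_{x\in S_\gamma}|x|^{2j}Y_l(x).
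\]

\begin{theorem}[Finiteness at bounded order]\label{thm:features}
Let $G$ be $SO(3)$ or $O(3)$, and $k\ge2$. Let $V_k$ be the finite dimensional
space of $G$--invariant PPSDs of order $\le\nu_0$ and degree
$\le\nu_0(\nu_0+1)k(k+1)$.
\begin{enumerate}
\item Almost every choice of $6k-5$ elements of $V_k$ distinguishes all
$G$--equivalence classes of configurations with at most $k$ points.
\item $V_k$ is spanned by products of at most $\nu_0$ matrix moments.
\end{enumerate}
\end{theorem}

\begin{theorem}[Anchors]\label{thm:anchor}
There are absolute constants $r_0,b_0$ with the following property. For every
configuration $S$ with a point off the origin there are a tuple $F\subset S$ of
length $\le r_0$ and a unit vector $u$ such that
\[
 Y(S):=\{gu\mid g\in SO(3),\ gF\subset S\}
\]
has at most $b_0$ elements.
\end{theorem}

\begin{theorem}[Approximate symmetries]\label{thm:sym}
There is an absolute integer $C\ge2$ such that for every nonempty finite
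$A\subset SO(3)$ and every $0<t\le1/2$, the set $\Sym_t(A)$ is covered by at
most $t^{-C}$ lines.
\end{theorem}

\section{Some background on heights}\label{sec:heights}
\subsection{Heights of numbers and matrices}
For a place $v$ of a number field $K$, let $|\cdot|_v$ extend the standard
absolute value of $\BQ_v$, and put $d_v:=[K_v:\BQ_v]/[K:\BQ]$. The archimedean
$d_v$ add up to $1$, and $\sum_vd_v\log|\alpha|_v=0$ for $\alpha\ne0$ (product
formula). The Weil height is $h_W(\alpha):=\sum_vd_v\log\max(1,|\alpha|_v)$. A
sum, difference, product or quotient of $\alpha,\alpha'$ has height at most
$h_W(\alpha)+h_W(\alpha')+\log2$, and $h_W(\sqrt\alpha)=h_W(\alpha)/2$
\cite[Chapter 1]{BG}.

For $g\in SL_2(K)$ let $\|g\|_v$ be the Euclidean operator norm if $v$ is
archimedean, and the largest absolute value of an entry otherwise. The height
\[
 h(g):=\sum_vd_v\log\|g\|_v
\]
does not depend on $K$. The norms are submultiplicative and satisfy
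$\|g^{-1}\|_v=\|g\|_v\ge1$. Hence $h(gg')\le h(g)+h(g')$ and $h(g^{-1})=h(g)$.
For an eigenvalue $\alpha$ of $g$ we have $|\alpha|_v^j\le\|g^j\|_v$, so
\begin{equation}\label{eq:eigen}
 h_W(\alpha)\le h(g^j)/j\qquad(j\ge1).
\end{equation}

\subsection{Two cited results}
\begin{proposition}[Height gap, {\cite[Corollary 1.7]{Br}}]\label{prop:gap}
There are absolute constants $N_1$ and $\eps_0>0$ with the following property.
If a finite set $F\subset GL_2(\Qbar)$ contains $1$ and generates a group that
is not virtually solvable, then some element of the product set $F^{N_1}$ has an
eigenvalue $\alpha$ with $h_W(\alpha)>\eps_0$.
\end{proposition}

\begin{proposition}\label{prop:hilbert}
For every number field $K$ and $s>0$ there are an orthogonal representation $U$
of the discrete group $SL_2(K)$ on a real Hilbert space and a unit vector $f$
with $\langle U(g)f,f\rangle=e^{-h(g)/s}$ for all $g$.
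\end{proposition}
\noindent
Indeed, $\log\|g\|_v$ is a positive multiple of the distance by which $g$ moves
the base point of a Bruhat--Tits tree or of hyperbolic $3$--space. These
distances are conditionally of negative type (\cite{FH},
\cite[Chapter 2]{BHV}), hence so is $h$. Schoenberg's theorem and the GNS
construction \cite[Appendix C]{BHV} then give $U$ and $f$.

\section{Proof of Theorem \ref{thm:order}}\label{sec:p1}
As in the planar case \cite{PRS}, we use a small part of the configuration to
pass to a smaller group. The two lemmas below are variants of known arguments
\cite{GM,Pebody,PRS}; we prove them in the form we need.

\subsection{Subgroups of finite index}
\begin{lemma}\label{lem:index}
Let $H_0$ have index $m$ in $H$. If $S\equiv_{H,2m\nu}S'$, then
$hS\equiv_{H_0,\nu}S'$ for some $h\in H$.
\end{lemma}
\begin{proof}
Write $H=H_0h_1\cup\dots\cup H_0h_m$ with $h_1=1$. Suppose that for each $i$
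there is a real cluster sum $\phi_i$ of order $\le\nu$ with $H_0$--invariant
kernels and $\phi_i(h_iS)\ne\phi_i(S')$. Then
\[
 X\mapsto\sum_{j=1}^m\prod_{i=1}^m\big(\phi_i(h_jX)-\phi_i(h_iS)\big)^2
\]
is a cluster sum of order $\le2m\nu$ with $H$--invariant kernels. It vanishes at
$S$, and its term $j=1$ is positive at $S'$. This is a contradiction.
\end{proof}

\subsection{Rotations around one axis}
\begin{lemma}\label{lem:circle}
Let $T=T_u$. If $S\equiv_{T,9}S'$, then $S'=aS$ for some $a\in T$.
\end{lemma}
\begin{proof}
Order $1$ determines the points on the axis. Identify each of the other
$T$--orbits in $\BR^3\times\calC$ that meet $S\cup S'$ with $T$. Then $S$ and
$S'$ are given by finitely supported functions $f_i,f_i':T\to\BZ$. Their
supports generate a group $\Lambda\simeq\BZ^d\times\BZ/N$, with dual group
$\BT^d\times\BZ/N$. Put $\hat f_i(\chi):=\sum_af_i(a)\chi(a)$.

If $\chi_1\cdots\chi_r=1$, then $\prod_j\hat f_{i_j}(\chi_j)$ is a cluster sum
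with the $T$--invariant kernel $\prod_j\chi_j(a_ja_1^{-1})$, extended by zero.
For $r\le9$ it is therefore the same for $S'$. Let $\Omega$ be the open
symmetric set of characters at which some $\hat f_i$ is nonzero. The case $r=2$
shows that all $\hat f_i'$ vanish outside $\Omega$, and that
$\hat f_i'=\theta\hat f_i$ on $\Omega$ for one continuous function $\theta$ of
modulus $1$. The general case gives
\begin{equation}\label{eq:theta}
 \theta(\chi_1)\cdots\theta(\chi_r)=1\quad\text{if }\chi_j\in\Omega,\
 \chi_1\cdots\chi_r=1,\ r\le9 .
\end{equation}

On a component $\BT^d\times\{j\}$, each $\hat f_i$ is a trigonometric
polynomial. Since $f_i$ has integer values, elements $j$ of the same order $e$
give Galois conjugate coefficients. So either $\Omega$ misses all these
components, or it is dense in each of them. In the second case we call $e$
active, and we let $D_e$ be the product of $\BT^d$ with the subgroup of order
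$e$ of $\BZ/N$.

Every element of a cyclic group is a sum of two or three generators. (By the
Chinese remainder theorem two suffice, except for odd residues when the order is
even; there subtract $1$ first.) As dense open sets intersect, every element of
$D_e$ is a product of two or three elements of $\Omega$. By \eqref{eq:theta}
with $r\le6$, we can extend $\theta$ multiplicatively and unambiguously to all
products of at most three elements of $\Omega$. By \eqref{eq:theta} with
$r\le9$, the extension is a homomorphism on each $D_e$. It is continuous on a
nonempty open subset of $D_e$, hence on $D_e$.

So on $D_e$ it is evaluation at some $(b_e,c_e)\in\Lambda$. For active $e,e'$,
comparison on $D_e\cap D_{e'}$ gives $b_e=b_{e'}$ and
$c_e\equiv c_{e'}$ modulo $\gcd(e,e')$. By the Chinese remainder theorem there
is one $a\in\Lambda$ with $\theta(\chi)=\chi(a)$ on all of $\Omega$. Thus every
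$f_i'$ is the translate of $f_i$ by $a$.
\end{proof}

\subsection{Using the anchor}
Let $G=SO(3)$, put $\nu_1:=(b_0+1)r_0+2b_0^2+36$, and assume
$S\equiv_{G,\nu_1}S'$. If $S$ has no point off the origin, order $1$ gives
$S=S'$. Otherwise take $F,u$ from Theorem \ref{thm:anchor}, and define $Y(S')$
with the same $F,u$. Write $Y:=Y(S)=\{g_1u,\dots,g_mu\}$ with $g_iF\subset S$
and $m\le b_0$. Let $F^*$ be the concatenation of the tuples $g_iF$. For every
configuration $X$ and rotation $g$,
\begin{equation}\label{eq:witness}
 gF^*\subset X\quad\Longrightarrow\quad gY\subseteq Y(X).
\end{equation}
Since $S'$ contains a rotated copy of $F^*$, we may rotate $S'$ and assume
$F^*\subset S'$. Then $Y\subseteq Y(S')$. Suppose $gF\subset S'$ with
$gu\notin Y$. The tuple $(F^*,gF)$ has a rotated copy in $S$, which gives
$|Y(S)|\ge m+1$, a contradiction. So $Y(S')=Y$.

Let $H$ be the group of rotations that preserve $Y$. By \eqref{eq:witness},
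every $g$ with $gF^*\subset S$ or $gF^*\subset S'$ lies in $H$. In particular
$H$ contains the stabilizer of $F^*$. For an $H$--invariant kernel $f$, the
formula
\[
 \tilde f(gF^*,E):=f(g^{-1}E)
\]
therefore defines a $G$--invariant kernel, which we set to $0$ when the first
argument is not a rotated copy of $F^*$. On both $S$ and $S'$, the cluster sum
of $\tilde f$ is that of $f$ times the number of copies of $F^*$. This number is
positive and the same for both. Hence $S\equiv_{H,\,2b_0^2+36}S'$.

If $Y$ contains two independent vectors, then $|H|\le b_0^2$, and Lemma
\ref{lem:index} with $H_0=\{1\}$ and $\nu=1$ gives $hS=S'$. Otherwise
$Y\subseteq\{\pm u\}$ and $T_u$ has index $\le2$ in $H$. Then Lemma
\ref{lem:index} with $\nu=9$ and Lemma \ref{lem:circle} finish the proof for
$SO(3)$.

\subsection{Reflections and translations}
By Lemma \ref{lem:index}, order $4\nu_1$ suffices for $O(3)$. We claim that
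$\nu_0:=4\nu_1+4$ suffices for $SE(3)$ and $E(3)$.

A nonempty configuration has a unique smallest enclosing ball. By Helly's
theorem its radius $R$ is the largest of the corresponding radii of
$4$--tuples, so $R$ is the same for $S$ and $S'$. By uniqueness, a $4$--tuple
$E'$ of radius $R$ has the same center $c(E')$ as the whole configuration.
Translate the centers of $S$ and $S'$ to the origin. For a kernel $f$ invariant
under $SO(3)$ or $O(3)$, the kernel
\[
 (E',E)\mapsto \mathbf 1[E'\text{ has radius }R]\cdot f(E-c(E'))
\]
is invariant under $SE(3)$ or $E(3)$, respectively. Its cluster sum is that of
$f$ times a positive number which is the same for $S$ and $S'$. This reduces the
claim to the cases already proved. \qed

\section{Proof of Theorem \ref{thm:features}}\label{sec:p2}
\subsection{Polynomial kernels}
Let $S,S'$ be inequivalent configurations with at most $k$ points. By Theorem
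\ref{thm:order}, the orbit of some colored tuple $(x_1,\dots,x_r)$ from $S$ or
$S'$, with $r\le\nu_0$, occurs a different number of times in the two. We
interpolate its indicator function, a device also used in \cite{HDPD}.

The scalar products within $S$ and within $S'$ take at most $k(k+1)$ values
altogether. Choose a polynomial $p_{ij}$ of degree $<k(k+1)$ that is $1$ at
$\langle x_i,x_j\rangle$ and $0$ at the other values. On tuples $(y_i)$ from $S$
or $S'$ with the right colors,
$\prod_{i\le j}p_{ij}(\langle y_i,y_j\rangle)$ is the indicator of the
$O(3)$--orbit. If the $x_i$ do not span $\BR^3$, this is also the
$SO(3)$--orbit. If $x_a,x_b,x_c$ are a basis and $G=SO(3)$, we multiply by
\[
 \frac12\Big(1+\frac{\det(y_a,y_b,y_c)}{\det(x_a,x_b,x_c)}\Big).
\]
The degree is at most $r(r+1)k(k+1)$ in all cases. So $V_k$ separates $S$ and
$S'$.

\subsection{Number of features}
This is the dimension argument of \cite{MUM,DG}; for semi--algebraic dimension
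see \cite[\S2.8]{BCR}. A basis of $V_k$ maps the configurations with at most $k$
points onto a semi--algebraic set $\mathcal X\subset\BR^N$. We can rotate the
first point onto the $x$--axis and the second into the $xy$--plane, so
$\dim\mathcal X\le3k-3$. The set $\mathcal D$ of nonzero differences of points
of $\mathcal X$ has dimension $\le6k-6$. The pairs $(d,W)$ with
$d\in\mathcal D$, $W\in\BR^{(6k-5)\times N}$ and $Wd=0$ form a set of dimension
at most
\[
 6k-6+(6k-5)(N-1)<(6k-5)N .
\]
So almost every $W$ is injective on $\mathcal X$, which proves part 1.

\subsection{Matrix products}
We follow the proof of \cite[Theorem 5]{MUM} and keep track of the order. By
averaging over $G$ we may assume that the kernels are invariant. Expand each
variable of a kernel of order $m$ in the functions $|x|^{2j}Y_l(x)$. The kernel
becomes a sum of invariant linear forms on spaces
$\irred{l_1}\otimes\dots\otimes\irred{l_m}$. These forms are spanned by chains
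of couplings $\irred{l_i}\otimes\irred{a_{i-1}}\to\irred{a_i}$ with
$a_0=a_m=0$. Each coupling is unique up to a scalar, so it is a multiple of
$y\otimes v\mapsto\iota_{a_{i-1},a_i,l_i}(y)v$. Summing over the points gives
\[
 M_{a_{m-1},0,l_m,j_m}(\gamma_m)\cdots M_{0,a_1,l_1,j_1}(\gamma_1),
 \qquad m\le\nu_0,
\]
where $l_1+\dots+l_m$ is even if $G=O(3)$. This proves part 2. \qed

\section{Proof of Theorem \ref{thm:anchor}}\label{sec:p3}
\subsection{General outline}
Fix a nonempty finite $A\subset SO(3)$ and put $n:=|A|$. A rotation $g$ maps a
random $r$--tuple from $A$ into $A$ with probability $(|gA\cap A|/n)^r$. If
$\Sym_t(A)$ had at most $t^{-C}$ \emph{elements}, a random tuple would have
boundedly many copies. But a line may contain many elements of $\Sym_t(A)$, and
this may happen on many scales $t$. We therefore single out, for each axis, the
part of $A$ responsible for it, and show that different axes have almost
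disjoint parts. With $C$ from Theorem \ref{thm:sym}, we put
\[
 t_j:=2^{-4^j}\quad(j\ge1),\qquad \beta:=20C+20 .
\]
Thus $t_1=1/16$ and $t_{j+1}=t_j^4$.

\subsection{Rich sets}
\begin{definition}[Rich sets]
A set $X\subset SO(3)$ is $(u,j)$--rich if there are a set $B$ with $|B|\le n$
and a finitely supported probability measure $\mu$ on $T_u$, with all atoms
$\le t_j^\beta$, such that $\mu\{p\mid px\in B\}\ge t_j^3$ for all $x\in X$. A
set is $(u,{\ge}j)$--rich if it has at most $n$ elements and is a finite union
$X_j\cup X_{j+1}\cup\dots\cup X_J$ with $X_i$ being $(u,i)$--rich.
\end{definition}
\noindent
Both notions pass to subsets. If $X$ is rich for $u$, then $gX$ is rich for
$gu$.

\begin{lemma}\label{lem:overlap}
Let $X$ be $(u,{\ge}j)$--rich and $X'$ be $(u',{\ge}j)$--rich, with
$u'\ne\pm u$. Then $|X\cap X'|\le t_j^{10}n$.
\end{lemma}
\begin{proof}
We fix a common last index $J$ and use downward induction on $j$, for all axes
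at once. For $j>J$ the sets are empty. Put $t:=t_j$ and write
$X=X_j\cup X_>$, $X'=X'_j\cup X'_>$, where $X_>$ and $X'_>$ collect the indices
$>j$. Let $\mu,B$ and $\mu',B'$ belong to $X_j$ and $X'_j$.

First let $O:=X_j\cap X'_j$. For independent $p\sim\mu$ and $p'\sim\mu'$,
\[
 t^6|O|\le\BE\,|p'p^{-1}B\cap B'| .
\]
The event $p'p^{-1}\in L(a,b)$ means $p^{-1}a=p'^{-1}b$. If $a\ne\pm u$, this
determines $p$ from $p'$. If $b\ne\pm u'$, it determines $p'$ from $p$. In the
remaining case it is impossible. So every line has probability $\le t^\beta$.
Theorem \ref{thm:sym} for $\Sym_{t^{20}}(B\cup B')$ now gives
$t^6|O|\le2n(t^{20}+t^{\beta-20C})$, that is, $|O|\le4t^{14}n$.

Next let $O:=X_j\cap X'_>$. We have $t^3|O|\le\BE|pO\cap B|$. By
Cauchy--Schwarz, for independent $p,q\sim\mu$,
\[
 t^6|O|^2\le n\,\BE|pO\cap qO| .
\]
The sets $pO$ and $qO$ are $(pu',{\ge}j+1)$--rich and $(qu',{\ge}j+1)$--rich.
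Given $p$, at most two $q\in T_u$ satisfy $qu'=\pm pu'$. By induction the right
side is at most $n^2(2t^\beta+t^{40})$, so $|O|\le2t^{17}n$. The same bound
holds for $X_>\cap X'_j$.

Finally $|X_>\cap X'_>|\le t^{40}n$ by induction, and
$4t^{14}+4t^{17}+t^{40}\le t^{10}$.
\end{proof}

\begin{lemma}\label{lem:remove}
For every axis $\pm u$ and $j\ge2$ there is a $(u,j)$--rich set
$R_{u,j}\subseteq A$ such that every line with source axis $\pm u$ contains at
most $t_j^{-\beta-1}$ elements $g$ with
\[
 |g(A\setminus R_{u,j})\cap A|\ge t_{j-1}n .
\]
It is empty if $t_j^{-\beta}>n^2$.
\end{lemma}
\begin{proof}
Put $t:=t_j$ and $M:=t^{-\beta}$, and start with $Z:=A$. As long as there are
$M$ elements $p\in T_u$ with $|pZ\cap A|\ge tn$, choose $M$ of them, and remove
from $Z$ all $x$ such that $px\in A$ for at least $tM/2$ of the chosen $p$. Each
round removes at least $tn/2$ points, so there are at most $2/t$ rounds. There
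is no round if $M>n^2$. Let $R_{u,j}$ be the set of removed points, and average
the uniform measures on the chosen sets. As $t^2/4\ge t^3$, this measure and
$B=A$ show that $R_{u,j}$ is $(u,j)$--rich.

For the final $Z$, let $g_1,\dots,g_m$ be elements of a left coset of $T_u$ with
$|g_iZ\cap A|\ge t_{j-1}n$. For each $i$, fewer than $M$ indices $l$ have
$|g_iZ\cap g_lZ|\ge tn$, because $g_i^{-1}g_l\in T_u$. By Cauchy--Schwarz,
\[
 (m\,t_{j-1}n)^2\le n\sum_{i,l}|g_iZ\cap g_lZ|\le n^2(mM+m^2t).
\]
Since $t_{j-1}^2\ge2t$, we get $m\le M/t$.
\end{proof}

\subsection{A pattern with many copies on one line}
\begin{proposition}\label{prop:line}
There are absolute constants $r$ and $\delta>0$ with the following property.
For some $2r$--tuple $F$ from $A$, a line contains at least $\delta|Z|$ elements
of $Z:=\{g\mid gF\subset A\}$.
\end{proposition}
\begin{proof}
By Theorem \ref{thm:sym}, choose families $\calL_j$ of at most $2t_j^{-C}$
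lines, closed under inversion, that cover $\Sym_{t_j}(A)$. Then
$\calL_1\cup\dots\cup\calL_j$ has at most $4t_j^{-C}$ members. In this proof an
``axis'' $u$ is the source axis of one of the chosen lines. Let $j(u)$ be the
first index at which it occurs, and put
\[
 R_u:=\bigcup_{j>j(u)}R_{u,j}.
\]
This set is $(u,{\ge}j(u))$--rich.

We claim that for $0<\psi\le1/2$,
\begin{equation}\label{eq:fewaxes}
 \#\{u\ :\ |R_u|\ge\psi n\}\le6\psi^{-C}.
\end{equation}
At most $4\psi^{-C}$ axes have $t_{j(u)}\ge\psi$. For any two other axes,
Lemma \ref{lem:overlap} gives $|R_u\cap R_{u'}|\le\psi^{10}n\le\psi^2n/2$. If
$m$ of them have $|R_u|\ge\psi n$, Cauchy--Schwarz gives
$m^2\psi^2\le m+m^2\psi^2/2$, so $m\le2\psi^{-2}$. This proves
\eqref{eq:fewaxes}.

Let $\calU$ be the set of axes with $j(u)=1$ or $|R_u|\ge n/8$. Then
$|\calU|\le10\cdot16^C$. If $gA\cap A\ne\emptyset$, let $j(g)=j(g^{-1})$ be the
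least $j$ with $g\in\Sym_{t_j}(A)$. Call a $2r$--tuple $F$ from $A$ \emph{good}
if, for every $g$ with $gF\subset A$, all lines of $\calL_{j(g)}$ through $g$
have their source axis in $\calU$.

Choose $F$ uniformly at random. If it is not good, there are $g$ with
$gF\subset A$ and a line $L\in\calL_{j(g)}$ through $g$ with source axis
$u\notin\calU$. In particular $j(g)\ge2$. One of two cases occurs.

\emph{Case 1: at least $r$ entries of $F$ lie in $R_u$.} We group the axes
$u\notin\calU$ by $2^{-l-1}\le|R_u|/n<2^{-l}$. By \eqref{eq:fewaxes}, this case
has probability at most
\[
 4^r\sum_{l\ge3}6\cdot2^{(l+1)C}\,2^{-lr}.
\]

\emph{Case 2: at least $r$ entries lie in $(A\setminus R_u)\cap g^{-1}A$.} This
set has fewer than $t_1n$ elements, so its size lies in $[t_in,t_{i-1}n)$ for
some $i\ge2$. Then $j(u)\le j(g)\le i$. For given $i$ there are thus at most
$4t_i^{-C}$ possible lines $L$. Since $R_{u,i+1}\subseteq R_u$, Lemma
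\ref{lem:remove} leaves at most $t_{i+1}^{-\beta-1}$ possible $g$ on each of
them. So this case has probability at most
\[
 4^r\sum_{i\ge2}4\,t_{i-1}^{\,r-4C-16(\beta+1)} .
\]

Both bounds are independent of $A$ and tend to $0$ as $r\to\infty$. Fix $r$ such
that their sum is at most $1/2$. Partition the $2r$--tuples from $A$ into
classes of left translates. In some class at least half of the tuples are good.
Let $F$ be a good tuple in this class; then $g\mapsto gF$ is a bijection from
$Z$ to the class.

Suppose $gF$ is good, and take $L\in\calL_{j(g)}$ through $g$. Its source axis
lies in $\calU$ because $F$ is good. Its target axis lies in $\calU$ because
$gF$ is good, $g^{-1}(gF)\subset A$, and $g^{-1}\in L^{-1}\in\calL_{j(g)}$. So
half of $Z$ lies on $2|\calU|^2$ lines, and we can take
$\delta:=1/(400\cdot16^{2C})$.
\end{proof}

\subsection{From one line to few directions}
\begin{lemma}\label{lem:directions}
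Let $Z\subset SO(3)$ be finite and nonempty, with
$|Z\cap L(u,v_0)|\ge\delta|Z|$. Then there are $z_1,z_2,z_3\in Z$ such that
$\{gv_0\mid gz_1,gz_2,gz_3\in Z\}$ has at most $2+\delta^{-2}$ elements.
\end{lemma}
\begin{proof}
Put $w(v):=|Z\cap L(u,v)|$. Choose $z_1,z_2$ independently and uniformly from
$Z\cap L(u,v_0)$. If $w$ vanishes outside $\{\pm v_0\}$, then $gz_1\in Z$ forces
$gv_0=\pm v_0$ and we are done. Otherwise let $v_1$ maximize $w$ outside
$\{\pm v_0\}$, and choose $z_3$ independently and uniformly from
$Z\cap L(u,v_1)$. A rotation $g$ with $gv_0\ne\pm v_0$ maps all three into $Z$
with probability at most
\[
 \frac{w(gv_0)^2}{w(v_0)^2}\cdot\frac{w(gv_1)}{w(v_1)}
 \le\frac{w(gv_0)\,w(gv_1)}{w(v_0)^2}.
\]
As $g$ is determined by $(gv_0,gv_1)$, the expected number of such $g$ is at
most $|Z|^2/w(v_0)^2\le\delta^{-2}$.
\end{proof}

Now let $S$ be as in Theorem \ref{thm:anchor}. If its points span a
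one--dimensional space, take for $F$ one nonzero point and for $u$ its
direction. Otherwise take a pair $F_0\subset S$ of independent points. The set
$A:=\{g\mid gF_0\subset S\}$ is finite and nonempty. Proposition
\ref{prop:line} gives a tuple $(a_1,\dots,a_{2r})$ and a set $Z$, and Lemma
\ref{lem:directions} gives $z_1,z_2,z_3$ and $v_0$. Let $F\subset S$ be the
concatenation of all the pairs $z_ja_iF_0$. Then $gF\subset S$ if and only if
$gz_1,gz_2,gz_3\in Z$. So the theorem holds with the unit vector $v_0$,
$r_0=12r$ and $b_0=2+\delta^{-2}$. \qed

\section{Proof of Theorem \ref{thm:sym}}\label{sec:p4}
\subsection{General outline}
We bound the size of a subset of $\Sym_t(A)$ with no three elements on a line.
To such a set we attach a positive arithmetic size $\rho$. If the set is large,
we can shrink $\rho$ by any fixed factor while keeping a fraction $t^{O(1)}$ of
the elements (Lemma \ref{lem:descent}). This will contradict the choice of a
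subset with minimal $\rho$.

\subsection{Scattered sets}
\begin{definition}[Scattered sets]
A finite set $P\subset SL_2(\Qbar)$ is scattered if $|P|>60$ and $P=yP_0x$,
where $x,y\in SL_2(\Qbar)$ and $P_0$ is a subset of $SU(2)$ in which any three
elements are linearly independent over $\BR$.
\end{definition}
On $SL_2$ we have
\[
 \Tr(g^{-1}g')=g_{22}g'_{11}+g_{11}g'_{22}-g_{12}g'_{21}-g_{21}g'_{12}.
\]
So $\Delta(g_1,g_2,g_3):=\det\big(\Tr(g_i^{-1}g_j)\big)_{i,j}$ is a homogeneous
polynomial of degree $6$ in the entries, with integer coefficients. It has three
properties:
\begin{itemize}
\item It is invariant under $g_i\mapsto yg_ix$ for $x,y\in SL_2$.
\item It is nonzero for distinct elements of a scattered set, since on $SU(2)$
it is $8$ times a Gram determinant.
\item For each matrix position, every monomial of $\Delta$ contains the entry of
some $g_i$ in that position. Indeed, the bilinear form above has rank $2$ on the
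matrices with a zero there.
\end{itemize}

For a nonempty finite $P\subset SL_2(\Qbar)$, let $\rho(P)$ be the largest Weil
height of an eigenvalue of an element of $(P^{-1}P)^{N_1}$. It is monotone in
$P$, and with \eqref{eq:eigen} we have
\begin{equation}\label{eq:rho}
 \rho(yPx)=\rho(P)\le2N_1\max_{g\in P}h(g).
\end{equation}

\begin{lemma}\label{lem:normal}
There is an absolute constant $C_0$ such that every scattered set $P$ satisfies
$C_0\rho(P)\ge1$, and there are $x,y\in SL_2(\Qbar)$ with
$h(ygx)\le C_0\rho(P)$ for all $g\in P$.
\end{lemma}
\begin{proof}
If $P^{-1}P$ generated a virtually solvable group, the image of $P_0$ in $SO(3)$
would lie in a coset of a proper closed subgroup. Such a coset has at most $60$
elements or is contained in two lines. Both are impossible, so
$\rho(P)>\eps_0$ by Proposition \ref{prop:gap}.

The second claim is a variant of \cite[Proposition 1.1]{Br}. Call a number
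small if its height is $O(1+\rho(P))$ with an absolute constant. The eigenvalues
and traces of elements of $P^{-1}P$ are small. Take distinct $a,b,c\in P$. After
replacing $P$ by some $yPx$ we have $a=1$ and
$b=\mathrm{diag}(\alpha,\alpha^{-1})$ with $\alpha\ne\pm1$, because $a^{-1}b$ is
conjugate to a noncentral element of $SU(2)$. From $\Delta(a,b,c)\ne0$ we get
$c_{12}c_{21}\ne0$, and a diagonal conjugation makes $c_{12}=1$.

Let $g\in P$. As $\alpha$, $\Tr g$ and $\Tr(b^{-1}g)$ are small, so are $g_{11}$
and $g_{22}$. In particular $c_{21}=c_{11}c_{22}-1$ is small. The numbers
$g_{21}$ and $c_{21}g_{12}$ have the small sum
$c_{22}g_{11}+c_{11}g_{22}-\Tr(c^{-1}g)$ and the small product
$c_{21}(g_{11}g_{22}-1)$. So all entries of $g$ are small, and
$h(g)=O(1+\rho(P))=O(\rho(P))$.
\end{proof}

\subsection{Elements of large height}
The next lemma is an arithmetic form of ping--pong with overlaps \cite{BB}.
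Separating short elements by one long element is an idea from product set growth
in free and hyperbolic groups \cite{Safin,DS}.

\begin{lemma}\label{lem:cancel}
There is an absolute constant $C_1\ge10$ with the following property. Let $P$ be
scattered, $s\ge1$, $h(g)\le s$ for all $g\in P$, and $h(w)\ge C_1s$. Then for
every $z\in SL_2(\Qbar)$, at most $24$ elements $g\in P$ satisfy
\[
 h(zgw)\le h(z)+h(w)/2 .
\]
\end{lemma}
\begin{proof}
Suppose there are $25$ such elements, and work in a number field containing all
entries. Define the local cancellation and its truncation by
\begin{align*}
 c_v(g)&:=\log\|z\|_v+\log\|w\|_v-\log\|zgw\|_v,\\
 a_v(g)&:=\max\big(0,\min(c_v(g),2\log\|w\|_v)\big).
\end{align*}
From $\|z\|_v\le\|zgw\|_v\|w\|_v\|g\|_v$ we get
$a_v(g)\ge c_v(g)-\log\|g\|_v$. So each of the $25$ elements has
$\sum_vd_va_v(g)\ge h(w)/2-s\ge2h(w)/5$.

The disjoint union of the intervals $[0,2\log\|w\|_v]$, with Lebesgue measure
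weighted by $d_v$, has mass $2h(w)$. For each of our elements, the intervals
$[0,a_v(g)]$ fill at least a fifth of it. The number $m$ of these $25$ subsets
that contain a point has mean $\ge5$. As $\binom m3\ge10+6(m-5)$ and
$\binom{25}3=2300$, three of the subsets share a fraction $\ge1/230$. For the
corresponding $g_1,g_2,g_3$ and $m_v:=\min_ia_v(g_i)$ this means
\begin{equation}\label{eq:triple}
 \sum_vd_vm_v\ge h(w)/115 .
\end{equation}

At a place $v$ take Cartan decompositions
$z=k_1\mathrm{diag}(\zeta,\zeta^{-1})k_2$ and
$w=k_3\mathrm{diag}(\omega,\omega^{-1})k_4$. Here $|\zeta|_v=\|z\|_v$,
$|\omega|_v=\|w\|_v$, and the $k_i$ lie in $SU(2)$ or $SL_2(\mathcal O_v)$. Then
\[
 |(k_2g_ik_3)_{11}|_v\le\frac{\|zg_iw\|_v}{\|z\|_v\|w\|_v}=e^{-c_v(g_i)}.
\]
Put $G_v:=\max_i\|g_i\|_v\ge1$. All entries of $k_2g_ik_3$ are bounded by $G_v$.
The $(1,1)$ entries are bounded by $G_ve^{-m_v}$, since either $m_v=0$ or
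$m_v\le c_v(g_i)$. The properties of $\Delta$ give
\[
 0<|\Delta(g_1,g_2,g_3)|_v\le b_vG_v^6e^{-m_v},
\]
where $b_v=1$ at finite places and $b_v$ is an absolute constant $b\ge1$
otherwise. By the product formula, $\sum_vd_vm_v\le18s+\log b$. This contradicts
\eqref{eq:triple} if $C_1>115(18+\log b)$.
\end{proof}

\begin{lemma}\label{lem:far}
Let $P,s,w$ be as in Lemma \ref{lem:cancel}, let $X,B\subset SL_2(\Qbar)$ be
finite, and $D>0$. Suppose that every $x\in X$ satisfies $gx\in B$ for at least
$D$ elements $g\in P$. Then $|wX\cap X|\le48|B|/D$.
\end{lemma}
\begin{proof}
Let $x\in X$ with $h(wx)\le h(x)$, and let $z=gx\in B$ with $g\in P$. Then
\[
 h(z^{-1}gw^{-1})=h(wx)\le h(x)\le h(z^{-1})+s\le h(z^{-1})+h(w^{-1})/2 .
\]
By Lemma \ref{lem:cancel}, each $z\in B$ arises from at most $24$ such pairs
$(x,g)$. So there are at most $24|B|/D$ such $x$. The same holds with $w^{-1}$
in place of $w$. If both $x$ and $wx$ lie in $X$, then $x$ is counted for $w$ or
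$wx$ is counted for $w^{-1}$.
\end{proof}

\subsection{Lowering the height}
We use Maurey's sampling argument in the manner of Croot and Sisask \cite{CS}.
A related averaging argument for planar isometries appears in \cite{PS}.

\begin{lemma}\label{lem:sample}
Let $(f_\omega)_{\omega\in\Omega}$ be a finite family of unit vectors in a
Hilbert space, $L\ge1$, $\kappa>0$, and $k:=\lceil32/\kappa^2\rceil$. The
averages $\sum_\omega p_\omega f_\omega$, for probability vectors $p$ with all
$p_\omega\le L/|\Omega|$, can be divided into at most $2L^k$ classes of diameter
$\le\kappa$.
\end{lemma}
\begin{proof}
The mean of $k$ independent samples from $p$ has variance $\le1/k$. So it is
within $\kappa/4$ of the average with probability $\ge1/2$. The tuples for which
this holds form a fraction $\ge L^{-k}/2$ of $\Omega^k$. For averages at
distance $>\kappa/2$ these sets of tuples are disjoint. Take a maximal family of
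averages with mutual distances $>\kappa/2$, and assign each average to a nearest
member.
\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
For every $\eta>0$ there is $C_\eta$ with the following property. Let
$A\subset SL_2(\Qbar)$ be finite and nonempty, $0<t\le1/2$, and let
$P\subseteq\Sym_t(A)$ be scattered with $|P|\ge t^{-C_\eta}$. Then some
$P'\subseteq P$ has $|P'|\ge t^{C_\eta}|P|$ and $\rho(P')\le\eta\rho(P)$.
\end{lemma}
\begin{proof}
We fix the following constants, which depend only on $\eta$:
\[
 \delta:=\frac{e^{-C_1}}4,\qquad J:=\Big\lceil\frac8{\delta^2}\Big\rceil,\qquad
 n_0:=\Big\lceil\frac{C_0\log(8/\delta^2)}\eta\Big\rceil,
\]
\[
 \kappa:=\frac\delta{10N_1Jn_0},\qquad
 N:=\Big\lceil\frac1{\delta\kappa^2}\Big\rceil .
\]
Put $m:=|P|$, $D:=tm/2$, $L:=(2/t)^{2N+1}$ and $s:=C_0\rho(P)$. For $C_\eta$
large we have $m\ge96L$.

\emph{Step 1: a graph.} Take $x,y$ from Lemma \ref{lem:normal} and replace $P$
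by $yPx$, so that $h\le s$ on $P$. Form the bipartite graph with sides $x^{-1}A$
and $yA$, in which $a$ is joined to $ga$ by an edge with label $g\in P$. It has
$2|A|$ vertices and at least $tm|A|$ edges. Repeatedly deleting vertices of
degree $<D$ therefore leaves a nonempty graph with all degrees $\ge D$. Call its
sides $X,B$ and its number of edges $E$. Then $|X|,|B|\le E/D$. From now on $x$
and $z$ denote vertices in $X$ and $B$. Both sides carry the probability measure
proportional to the degree.

\emph{Step 2: walks have small height.} A stationary random walk of $2N$ steps
from $x\in X$ ends at $wx$, where $w=g_{2N}^{-1}g_{2N-1}\cdots g_2^{-1}g_1$
depends only on the labels. Each individual walk has probability at most
$E^{-1}D^{-(2N-1)}$. By Lemma \ref{lem:far}, a label sequence with
$h(w)\ge C_1s$ has at most $48E/D^2$ starting points. Hence
\begin{equation}\label{eq:walk}
 \Pr\big(h(w)\ge C_1s\big)\le\frac{48\,m^{2N}}{D^{2N+1}}=\frac{48L}m\le\frac12 .
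\end{equation}

\emph{Step 3: smoothing.} Take $U,f$ from Proposition \ref{prop:hilbert}, for a
number field containing all entries. Let $M$ be the operator of averaging over
neighbors, from vector valued functions on $X$ to those on $B$. Its adjoint
averages in the other direction, and $Q:=M^*M$ has spectrum in $[0,1]$. Put
\[
 \Phi_0(x):=U(x^{-1})f,\qquad\Phi:=Q^N\Phi_0,\qquad\Psi:=M\Phi .
\]
For a uniformly random edge $(x,z)$,
\[
 \BE\|\Phi(x)-\Psi(z)\|^2=\langle Q^{2N}(1-Q)\Phi_0,\Phi_0\rangle
 \le\frac1{2N}\le\frac{\delta\kappa^2}2 .
\]
Let $c(x):=U(x)\Phi(x)$ and $c'(z):=U(z)\Psi(z)$. Then $c(x)$ is the mean of
$U(w^{-1})f$ over the walks of $2N$ steps from $x$. So $\langle c(x),f\rangle$
lies in $[0,1]$, and by \eqref{eq:walk} its mean is at least $2\delta$. It is
thus $\ge\delta$ with probability $\ge\delta$. On an edge $z=gx$ we have
$\|U(g)c(x)-c'(z)\|=\|\Phi(x)-\Psi(z)\|$. By Markov's inequality, at least
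$\delta E/2$ edges satisfy
\begin{equation}\label{eq:goodedge}
 \langle c(x),f\rangle\ge\delta,\qquad\|U(g)c(x)-c'(z)\|\le\kappa .
\end{equation}
Each label occurs on at most $|X|\le E/D$ edges, so at least $\delta tm/4$
labels occur on such edges. For each of these labels $g$ choose one such edge,
and call its two vectors $c_g$ and $c'_g$.

\emph{Step 4: sampling.} The vectors $c(x)$ are averages of one fixed family of
unit vectors, indexed by the label sequences of length $2N$. Each sequence has
weight at most $D^{-2N}\le L/m^{2N}$. The same holds for the $c'(z)$, with
sequences of length $2N+1$. Two applications of Lemma \ref{lem:sample} give a
set $P'$ of labels with
\[
 |P'|\ge\frac{\delta tm}{16L^{2k}}\ge t^{C_\eta}m
\]
(for $C_\eta$ large) on which both $c_g$ and $c'_g$ vary by at most $\kappa$.
Let $c$ be one of these $c_g$. By \eqref{eq:goodedge},
\[
 \|c\|\le1,\qquad\langle c,f\rangle\ge\delta,\qquad
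 \|U(g^{-1}g')c-c\|\le5\kappa\quad(g,g'\in P').
\]

\emph{Step 5: eigenvalues.} Let $w\in(P'^{-1}P')^{N_1}$. For $1\le j\le J$ we
have $\|U(w^{jn_0})c-c\|\le5\kappa N_1Jn_0=\delta/2$. So each of the $J$ unit
vectors $U(w^{-jn_0})f$ has scalar product $\ge\delta/2$ with $c$. Their sum has
squared norm $\ge J^2\delta^2/4$, of which the diagonal terms contribute
$J\le J^2\delta^2/8$. Hence two of them have scalar product $\ge\delta^2/8$.
This means $h(w^{jn_0})\le s\log(8/\delta^2)$ for some $j\ge1$. By
\eqref{eq:eigen}, the eigenvalues of $w$ have height at most
$s\log(8/\delta^2)/n_0\le\eta\rho(P)$.
\end{proof}

\subsection{Scattered sets of approximate symmetries are small}
\begin{proposition}\label{prop:small}
There is an absolute constant $C_2$ such that, for nonempty finite
$A\subset SL_2(\Qbar)$ and $0<t\le1/2$, every scattered $P\subseteq\Sym_t(A)$
has $|P|\le t^{-C_2}$.
\end{proposition}
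\begin{proof}
Put $n:=|A|$, $\tau:=t^6/1024$ and $m_1:=\lceil t^{-25}\rceil$. Then
$m_1>192/(t\tau)>60$. Suppose $|P|>t^{-C_2}$ with $C_2$ large. After discarding
at most half of $P$ we have $|P|=m=qm_1$ for an integer $q\ge8/t^2$.

Split $P$ greedily into blocks $P_1,\dots,P_q$: the block $P_i$ minimizes $\rho$
among the subsets of size $m_1$ of $P\setminus(P_1\cup\dots\cup P_{i-1})$. Let
$X_i$ be the set of $a\in A$ with $ga\in A$ for at least $tm_1/2$ elements
$g\in P_i$. From $P_i\subseteq\Sym_t(A)$ we get $|X_i|\ge tn/2$. By
Cauchy--Schwarz, $\sum_{i,j}|X_i\cap X_j|\ge q^2t^2n/4$, and the diagonal
contributes at most $qn\le q^2t^2n/8$. So we can fix an $i$ with
\[
 \sum_{j>i}|X_i\cap X_j|\ge qt^2n/16 .
\]
Put $P^+:=\bigcup_{j>i}P_j$. By the definition of the $X_j$ we have
$\sum_{g\in P^+}|gX_i\cap A|\ge t^3mn/32$. Cauchy--Schwarz gives
\[
 \sum_{g,g'\in P^+}|gX_i\cap g'X_i|\ge\tau m^2n .
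\]
Hence for some $g_0\in P^+$ the set
\[
 P^*:=\{g\in P^+\ :\ |gX_i\cap g_0X_i|\ge\tau n/2\}
\]
has at least $\tau m/2$ elements.

Take $x,y$ from Lemma \ref{lem:normal} for $P_i$. We apply Lemma \ref{lem:far}
to $yP_ix$ with $s=C_0\rho(P_i)$, $X=x^{-1}X_i$, $B=yA$ and $D=tm_1/2$. For
$g\in P^*$ and $w=x^{-1}g_0^{-1}gx$ we have $|wX\cap X|\ge\tau n/2>48n/D$. So
$h(w)<C_1s$, and \eqref{eq:rho} gives
\[
 \rho(P^*)\le2N_1C_1C_0\,\rho(P_i).
\]
Let $\eta:=1/(4N_1C_1C_0)$. If $C_2$ is large enough, then
$|P^*|\ge m_1t^{-C_\eta}$. Lemma \ref{lem:descent} gives $P'\subseteq P^*$ with
$|P'|\ge m_1$ and $\rho(P')\le\rho(P_i)/2$. Since $\rho(P_i)>0$ and
$P'\subseteq P^+$, this contradicts the choice of $P_i$.
\end{proof}

Now let $A\subset SO(3)$ and $t$ be as in Theorem \ref{thm:sym}. Take a maximal
subset of the finite set $\Sym_t(A)$ with no three elements on a line. Let
$P\subset SU(2)$ consist of one lift of each of its elements, and let $\tilde A$
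be the full preimage of $A$. Then $P\subseteq\Sym_t(\tilde A)$.

Regard the real coordinates of the elements of $P$ and $\tilde A$ as unknowns.
Membership in $SU(2)$, distinctness, all relations $ga=a'$, and the conditions
$\Delta\ne0$ form a finite system of polynomial equations and inequations over
$\BQ$. It has a real solution, hence a real algebraic one by the
Tarski--Seidenberg principle \cite[Chapter 5]{BCR}. Proposition
\ref{prop:small} applied to this solution gives $|P|\le\max(60,t^{-C_2})$. By
maximality, $\Sym_t(A)$ is covered by $|P|^2$ lines. This proves Theorem
\ref{thm:sym}. \qed

\subsection{The 1\% problem for rotations}
\begin{corollary}\label{cor:one}
Let $\mu$ be a probability measure on a countable subgroup $\Gamma$ of $SO(3)$.
If convolution by $\mu$ has norm $>\eps>0$ on $\ell^2(\Gamma)$, then some coset
of an abelian subgroup has mass at least $(\eps^2/64)^{C+1}$.
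\end{corollary}
\begin{proof}
There are finitely supported unit vectors $\xi,\xi'\ge0$ with
$\BE_{g\sim\mu}\langle g\xi,\xi'\rangle>\eps$. Their normalized sum $\zeta$ has
$\BE\langle g\zeta,\zeta\rangle>\eps/4$. By Cauchy--Schwarz,
$\langle g\zeta,\zeta\rangle^2\le2\sum_\Gamma\min(\zeta^2,(g\zeta)^2)$.
Integrating over the level sets of $\zeta^2$, we find a nonempty level set $A$
with $\BE|gA\cap A|\ge\eps^2|A|/32$. For $t:=\eps^2/64$ this gives
$\mu(\Sym_t(A))\ge t$. By Theorem \ref{thm:sym}, some line has mass
$\ge t^{C+1}$.
\end{proof}

\section{Counterexamples}\label{sec:counter}
{\bf Real weights.}
Give the vertices of a regular $p$--gon on the equator, $p\ge3$, the weights
$2+\cos(2\pi j/p+\theta)$. The weighted count of an $SO(2)$--orbit of
$r$--tuples is a sum of products of $r$ Fourier coefficients. Their frequencies
lie in $\{0,\pm1\}$ and add up to $0$ modulo $p$. For $r<p$ they add up to $0$,
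so the phases $e^{\pm i\theta}$ cancel. Thus no invariant of order $<p$ depends
on $\theta$, although the largest weight does. So Theorem \ref{thm:order} needs
the integrality that was used in Lemma \ref{lem:circle}.
\smallspace
{\bf Covariants.}
We use coaxial rings, as in \cite{DC,HDPD}. Let $p_1,\dots,p_m$ be distinct odd
primes, $m\ge2$, with product $N$. For each $i$ let $S$ contain a regular
$(N/p_i)$--gon of radius $1$ around the $z$--axis at height $i$. A rotation that
preserves $S$ preserves each polygon. So it is a rotation around this axis whose
order divides all $N/p_i$, and is trivial.

The fundamental feature $\sum(x+\mathrm iy)^a(x-\mathrm iy)^bz^c$ vanishes on
$S$ unless its frequency $a-b$ is divisible by some $N/p_i$. The total frequency
of a nonzero product of fewer than $m$ such features is then divisible by one of
the primes, and cannot be $\pm1$. Hence every $\BR^3$--valued covariant PPSD of
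order $<m$ is vertical at $S$. As $S$ has no rotational symmetry, a continuous
covariant on its orbit can take any value at $S$. So the approximation theorem
for covariants \cite[Theorem 1, part 3]{MUM} has no version of bounded order,
even if arbitrary invariant functions are allowed as coefficients.

\end{document}
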